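# Multiplexing Gain of Single-RF Reflecting-Surface Modulation under an Out-of-Band Emission Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beam-index modulation illuminates a phase-only surface with one radio-frequency (RF) waveform and puts further data in the surface phases. With $N$ phase controls and $r$ receive antennas, the symbol-spaced model gives this hardware a multiplexing gain of $\min\{r,(N+1)/2\}$. That model ignores the spectrum created by changing the phases. We study the continuous-time channel with ideal phase shifters, a known flat channel matrix, power $P$, and out-of-band power of order at most $P^{1-\alpha}$, where $\alpha\ge1$. For generic channels with a fixed emission limit ($\alpha=1$), $N\ge2$ and $r\ge(N+1)/2$, the multiplexing gain is exactly $N-\sqrt{N(N-1)/2}$. When the feed waveform is freely designed but carries no data, we determine the generic gain for all $N$, $r$ and $\alpha\ge1$. This also determines the gain with a data-bearing feed to within one stream. The converses hold for every channel matrix and every way of driving the phases.

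## I. Introduction

RF chains are costly at millimeter wave frequencies, so it is attractive to let one chain control several signal dimensions. Beam-index modulation does this by choosing a beam according to the data [2], and an intelligent reflecting surface (IRS) can make that choice passively [3]. Gopi, Kalyani and Hanzo [1] proposed a twin-IRS link. One antenna sends the same symbol to every part of a first surface, whose phases follow the data, and a second surface with data-independent phases redirects the field. They conclude that the index bits come at no extra cost. However, a phase that follows the data widens the spectrum. We ask how much this hardware can transmit once bandwidth is counted.

Karasik *et al.* [4] showed that joint encoding over the feed and the surface can outperform beamforming. The closest result to ours is due to Cheng and Yu [5]. For a generic symbol-spaced channel, they found the multiplexing gain $\min\{r,(N+1)/2\}$, or $\min\{r,N/2\}$ if the feed carries no data. Neither work limits the transmitted spectrum. The spectral cost of switching has been studied for spatial modulation [6] and modeled for time-varying surfaces [7]. Spectral efficiency has also been studied for continuous phase modulation [8] and for quantized transceivers with spectral masks [9].

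Our contributions concern the model of Section II, with a generic channel and $\alpha\ge1$.

1. For a fixed emission limit, $N\ge2$ and $r\ge(N+1)/2$, the gain of joint feed and surface modulation is $N-\sqrt{N(N-1)/2}$. For large $N$, about 41% of the symbol-spaced gain is lost.
2. For a freely designed feed that carries no data, we find the exact tradeoff among $N$, $r$, $\alpha$ and the gain. A data-bearing feed adds at most one stream to it.
3. No finite surface attains the gain $r$ when $r\ge2$, whereas $2r-1$ elements suffice in the symbol-spaced model. For fixed $r\ge2$ and $\alpha$, and large $N$, the deficit is of order $\alpha r^2/N$.

**Table I. Comparison with earlier work.**

| | This paper | [1] | [4] | [5] | [6] |
|---|---|---|---|---|---|
| Data in the surface phases | ✓ | ✓ | ✓ | ✓ | |
| Transmitted spectrum considered | ✓ | | | | ✓ |
| Multiplexing gain with a converse | ✓ | | | ✓ | |

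Our waveforms reflect zeros of a polynomial across the unit circle, an operation also used in [10], [11]. The converse computes volumes in root coordinates, as in [12]. It uses Onsager's electrostatic inequality [13] and a quantitative Sard argument in the manner of Yomdin [14]. Its central new step is an inequality between Cauchy determinants, Lemma 4.

Section II gives the model and Section III the waveforms. Section IV states the theorems, Section V evaluates them, and Section VI concludes. The proofs are in the appendices.

**Notations:** Logarithms are natural, $\mathrm j=\sqrt{-1}$, and $h(\cdot)$ is differential entropy. The norm $\|p\|$ of a polynomial is the Euclidean norm of its coefficients, and $\Delta(\cdot)$ is a Vandermonde determinant. *Generic* means outside the zero set of a nonzero polynomial in the real and imaginary parts of the channel entries. Constants may depend on all fixed parameters, but not on $P$.

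## II. System Model

Normalize the allocated band to $[0,1]$. A codeword of duration $T_c$ consists of a feed waveform $s(t)$ supported on $[0,T_c]$ and measurable phases $\phi_1(t),\dots,\phi_N(t)$. The channel is

$$
x_i(t)=s(t)e^{\mathrm j\phi_i(t)},\qquad \mathbf y(t)=\mathbf H\mathbf x(t)+\mathbf w(t).\tag{1}
$$

We make the following assumptions.

1. The matrix $\mathbf H=(\mathbf h_1,\dots,\mathbf h_N)\in\mathbb C^{r\times N}$ is constant and known at both ends. In the link of [1], it includes the inter-surface channel, the second surface and the last hop.
2. The noise is white complex Gaussian with unit spectral density.
3. For fixed $E_0>0$ and $\alpha\ge1$, every codeword satisfies

$$
\int|s|^2dt\le PT_c,\qquad \sum_{i=1}^N\int_{f\notin[0,1]}|\hat x_i(f)|^2df\le E_0P^{1-\alpha}T_c.\tag{2}
$$

Thus $\alpha=1$ is an absolute emission limit, set at any fixed multiple of the noise power. The waveforms in (1) include hard beam switching and every smoothed version of it.

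Let $C(P)$ be the capacity per unit time. Write $\underline d$ and $\overline d$ for the lower and upper limits of $C(P)/\log P$ as $P\to\infty$, and $d$ when they agree. A subscript $0$ refers to a *data-free feed*: $s(t)$ is arbitrary, but it is the same for all codewords of a code.

## III. Implementation of the Waveforms

We use the parameters

$$
L=\tfrac\alpha2\log P,\qquad \eta=e^{-L},\qquad \delta=P^{-1/2}\ge\eta,\qquad n=L^2(1+o(1)).
$$

Here $\eta$ and $\delta$ are the relative amplitudes of leakage and noise, and a block has $n+1$ tones. The symbol $\mathrm{poly}$ denotes a factor $n^{O(1)}$. We write $A\lesssim B$ for $A\le e^{O(n\log n)}B$. Such factors do not affect the multiplexing gain, and they absorb $\eta^{-O(1)}$.

### A. Window

Put $\tau=\sqrt L$ and $J=\lceil L\rceil$. Given $T_0\sim L^2$, convolve the indicator of an interval of length $T_0+J\tau$ with $J$ uniform densities of width $\tau$. Place the resulting window $w$ so that $w=1$ on $[0,T_0]$. Its support has length $T=T_0+2J\tau\sim T_0$, and $|\hat w(f)|\le T(\pi\tau|f|)^{-J}$.

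Let $\Pi$ project onto a set of frequencies at distance $\beta\ge1/\tau$ from $f_0$. For $T'\in\{T_0,T\}$,

$$
\Big\|\Pi\sum_\ell c_\ell\,w(t-\ell T')e^{2\pi\mathrm jf_0t}\Big\|_2\le\mathrm{poly}\cdot\eta^{1.1}(\tau\beta)^{-2}\|c\|_2.\tag{3}
$$

Indeed, the transform of the sum is $\hat w(f-f_0)$ times a periodic function with energy $\|c\|_2^2/T'$ per period. Summing over periods and using $\pi^{-J}\le\eta^{1.1}$ gives (3).

### B. Phase Waveforms

Fix $\sigma\in[1/2,1]$ and put $R=\eta^{1/(\sigma n)}$. For $\xi\in\mathbb C^n$ with $\|\xi\|\le1/n$, let $\zeta_\nu=e^{2\pi\mathrm j\nu/n+\xi_\nu}$. Given $\mathcal S\subset\mathbb Z_n$, define on $|z|=1$

$$
Q=\prod_{\nu\in\mathbb Z_n}(1-R\zeta_\nu z)=e^{-f},\qquad f=\sum_{l\ge1}R^lu_lz^l,\qquad u_l=\frac1l\sum_{\nu\in\mathbb Z_n}\zeta_\nu^l,\tag{4}
$$

$$
B=\prod_{\nu\in\mathcal S}\frac{z-R\bar\zeta_\nu}{1-R\zeta_\nu z}=z^{|\mathcal S|}e^{g-\bar g},\qquad g=\sum_{l\ge1}R^lv_lz^l,\qquad v_l=\frac1l\sum_{\nu\in\mathcal S}\zeta_\nu^l.\tag{5}
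$$

Then $|B|=1$, and $QB$ is a polynomial of degree $n$. Element $i$ applies its own phase waveform $B_i$. Its emission is nearly band-limited whenever the common feed is close to its polynomial $Q_i$. We place the data in motions of the zeros that change $B_i$ much more than they change this mismatch.

### C. Carrier Design

The next lemma separates the elements even when $r$ is much smaller than $N$.

**Lemma 1.** Let $\rho=\min\{r,N/2\}$, and let $2N$ divide $n$. There are $a_1,\dots,a_N\in[\rho,N-\rho]\cap\frac12\mathbb Z$, independent of $n$, such that for generic $\mathbf H$ the real-linear map

$$
\Lambda\gamma=\sum_{i=1}^N\mathbf h_i\,z^{a_in/N}\sum_{1\le l\le\rho n/N}(\gamma_{i,l}z^l-\bar\gamma_{i,l}z^{-l}),
$$

restricted to the indices $l$ not divisible by $n/N$, has a left inverse bounded uniformly in $n$.

*Proof.* See Appendix A.

## IV. Multiplexing Gain Analysis

Define the convex function $c$ and the gain $D$ by

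$$
c(\kappa)=\sqrt{\kappa^2+(1-\kappa)^2}-(1-\kappa),\qquad D(N,r,\alpha)=N\max_{0\le\kappa\le\min\{r/N,\,1/2\}}\big(\kappa-\alpha c(\kappa)\big).
$$

**Theorem 1 (data-free feed).** Let $N,r\ge1$ and $\alpha\ge1$. Every $\mathbf H$ satisfies $\overline d_0\le D(N,r,\alpha)$. For generic $\mathbf H$, $d_0=D(N,r,\alpha)$.

Carrying out the maximization gives, with $\rho=\min\{r,N/2\}$,

$$
D(N,r,1)=N-\sqrt{\rho^2+(N-\rho)^2},
$$

$$
D(N,r,\alpha)=\tfrac N2\big(\alpha+1-\sqrt{\alpha^2+2\alpha-1}\big)\le\tfrac N{2\alpha}\qquad(r\ge N/2).
$$

**Theorem 2 (data-bearing feed).** Let $N\ge2$, $r\ge1$ and $\alpha\ge1$.

1. For generic $\mathbf H$,
$$
\max\{1,D(N,r,\alpha)\}\le\underline d\le\overline d\le1+D(N-1,r-1,\alpha).\tag{6}
$$
The upper bound holds for every $\mathbf H$.
2. If $\alpha=1$, every $\mathbf H$ satisfies $\overline d\le N-\sqrt{N(N-1)/2}$. If also $r\ge(N+1)/2$ and $\mathbf H$ is generic, then
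$$
d=N-\sqrt{N(N-1)/2}.\tag{7}
$$

*Proof of Theorems 1 and 2.* See Appendix B for achievability and Appendices C–E for the converses.

The function $D$ is nondecreasing in $N$ and $r$, so the two sides of (6) differ by at most one. We do not determine $d$ within this interval in general.

Since $c(\kappa)>0$ for $\kappa>0$, (6) gives $\overline d<r$ whenever $r\ge2$. Moreover, $c(\kappa)=\kappa^2/2+O(\kappa^3)$. Hence, for generic channels, fixed $r$ and $\alpha$, and $N\to\infty$,

$$
(1-o(1))\frac{\alpha(r-1)^2}{2N}\le r-\overline d\le r-\underline d\le(1+o(1))\frac{\alpha r^2}{2N}.
$$

Finally, $\overline d\le1+(N-1)/(2\alpha)$. The extra gain of a given surface therefore tends to zero as the emission exponent grows.

## V. Numerical Results

Table II evaluates the formulas. The loss is large when $r$ is comparable to $N$. It is small for a surface with $10^4$ elements, the size used in [1], provided that all its phases can be driven independently and continuously.

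**Table II. Generic multiplexing gains for $\alpha=1$.**

| $N$ | $r$ | Symbol-spaced, joint [5] | Data-free feed | Data-bearing feed |
|---|---|---|---|---|
| 2 | 2 | 1.5 | 0.59 | 1 |
| 3 | 2 | 2 | 0.88 | 1.27 |
| 8 | 5 | 4.5 | 2.34 | 2.71 |
| 64 | 33 | 32.5 | 18.75 | 19.10 |
| 64 | 8 | 8 | 7.43 | 7.43 to 7.57 |
| $10^4$ | 64 | 64 | 63.79 | 63.79 to 63.81 |

## VI. Conclusions

Under the emission limit (2), sending data through the phases of a surface has a cost that persists in the capacity pre-log. For generic channels, we found the gain exactly with a data-free feed. With a data-bearing feed, we found it exactly for $\alpha=1$, $N\ge2$ and $r\ge(N+1)/2$, and within one stream otherwise. These are high-power statements. Closing the interval (6), treating $\alpha<1$, and designing waveforms for moderate power remain open.

## Appendix A: Proof of Lemma 1

A nonzero polynomial in the entries of two matrices $\mathbf H,\mathbf H'$ stays nonzero after the substitution $\mathbf H'=\pm\bar{\mathbf H}$. Thus one example with independently chosen $\mathbf H,\mathbf H'$ proves generic injectivity.

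If $2r\ge N$, take every $a_i=N/2$. Then $\Lambda$ splits into copies of $\gamma\mapsto(\mathbf H\gamma,\bar{\mathbf H}\gamma)$, which is generically injective.

Suppose that $2r<N$, take integer carriers, and put $q=n/N$. Cell $k\in\{1,\dots,N\}$ consists of the tones between $(k-1)q$ and $kq$. For $0<t<q$, choose the tone $(k-1)q+t$ in each odd cell and $kq-t$ in each even cell. This class of tones is invariant under reflection about every carrier, so $\Lambda$ splits over $t$.

Within a class, element $i$ has $r$ variables. The $k$-th appears in cells $a_i+k$ and $a_i+1-k$, which have opposite parity. Conjugate the outputs of the even cells, and replace $\gamma$ by $-\bar\gamma$ when its lower cell is odd. Each variable then contributes $\mathbf h_i$ to its odd cell and $\mathbf h_i'=-\bar{\mathbf h}_i$ to its even cell. The result is a complex $Nr\times Nr$ matrix independent of $n$ and $t$. We exhibit a nonsingular example.

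An antenna and a parity specify a *line* of at least $r$ output positions. Order the $2r$ lines with alternating parity. Join consecutive lines by $2r-1$ elements, taking $\mathbf h_i,\mathbf h_i'$ to be the corresponding coordinate vectors and the carriers to be alternately $r$ and $N-r$. Modulo their columns, the $r$ end positions of each line are identified, up to sign and in reverse order, with $r$ end positions of the next.

We can therefore lay the lines on the integers in alternating directions, with consecutive lines overlapping in $r$ positions. The quotient space has one basis vector for each point of their union, an interval of length $r(N-2r+1)$.

Cut this interval into $N-2r+1$ runs of length $r$. Each run lies in one line, because the overlaps have length $r$. Any $r$ consecutive cells of one parity lie in the cells $a-r+1,\dots,a+r$ for some integer $a\in[r,N-r]$. Assign one remaining element to each run, with that carrier, with one of $\mathbf h_i,\mathbf h_i'$ the appropriate coordinate vector and the other zero. These columns span the quotient, so the matrix is nonsingular. ∎

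## Appendix B: Achievability

### A. The Block Channel

Take $T_0=n/(1-2/\tau)$ and $z=e^{2\pi\mathrm jt/T_0}$. In each block, send the feed

$$
s(t)=\sqrt P\,n^{-C}w(t)e^{2\pi\mathrm jt/\tau}Q_0(z)
$$

and apply the phases $B_i(z)$. Space the blocks $T$ apart. Put $X_i=Q_0B_i$. Suppose that $|Q_0|\le2$ and that each $X_i$ is uniformly within $\mathrm{poly}\cdot\eta$ of a polynomial of degree at most $n$. By (3), both constraints (2) hold for a sufficiently large constant $C$.

From the flat part of each block, the receiver obtains the coefficients $0,\dots,n$ of $\mathbf H\mathbf X(z)$ in Gaussian noise of standard deviation at most $\mathrm{poly}\cdot\delta$. This channel is memoryless across blocks.

Let the block be parametrized by a bounded random vector $\gamma\in\mathbb C^K$, with $K=O(n)$. Suppose that, on a convex set containing its support, the noiseless output is a real-linear map plus an $o(1)$-Lipschitz function. Suppose also that the linear map has a bounded left inverse once $O(1)$ coordinates are frozen.

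Condition on those coordinates, which lowers the entropy by at most $O(1)$, and apply the left inverse. The result is a 2-bi-Lipschitz image of the other coordinates plus independent Gaussian noise. Adding independent noise cannot lower entropy, so the information per block satisfies

$$
I\ge h(\gamma)+2K\log(1/\delta)-O(n\log n).\tag{8}
$$

Constant phases, with independent uniform coefficients of size $1/n$ in $Q_0$, give $\underline d\ge1$.

### B. Data-Free Feed

Take $Q_0=1$. Fix a rational $\kappa=k/M\in(0,\rho/N]$, where $2N$ divides $M$. Put $n=Mm$ and $\sigma=\sqrt{\kappa^2+(1-\kappa)^2}$. For element $i$, let $\mathcal S$ be the preimage in $\mathbb Z_n$ of a set $S\subset\mathbb Z_M$ of size $a_iM/N\in[k,M-k]$.

*Coordinates.* At $\xi=0$, the derivative of $(u_1,\dots,u_n)$ is the discrete Fourier matrix. Hence, with $\omega_s=e^{2\pi\mathrm js/M}$,

$$
dv_l=\sum_{\substack{1\le l'\le n\\ l'\equiv l\ (\mathrm{mod}\ m)}}\Big(\frac1M\sum_{s\in S}\omega_s^{(l-l')/m}\Big)du_{l'}.\tag{9}
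$$

Keep $u_l=0$ for $l\le(1-\kappa)n$. By (9), the derivative of $(v_1,\dots,v_{\kappa n})$ with respect to the other $u_l$, $l\le n$, consists of $m$ copies of the matrix

$$
\Big(\frac1M\sum_{s\in S}\omega_s^{k+t-t'}\Big)_{0\le t,t'<k}.
$$

By Cauchy–Binet, its determinant is

$$
\pm M^{-k}\sum_{U\subset S,\ |U|=k}\Delta(\omega_s:s\in U)^2\prod_{s\in U}\omega_s.
$$

Gottlieb's theorem [15] states that the inclusion matrix between the $k$-subsets and the $a$-subsets of an $M$-set has rank $\binom Mk$ when $k\le a\le M-k$. We can therefore choose $S$ so that this determinant is nonzero.

The second derivatives of $u_l$ and $v_l$, $l\le n$, are at most $\mathrm{poly}$. By the inverse function theorem, $v_1,\dots,v_{\kappa n}$ are coordinates on a ball of radius $n^{-C_1}$, for any sufficiently large constant $C_1$. Put $\gamma_l=R^lv_l$.

*Linearization.* For $l'>\kappa n\ge l$, (9) shows that $\partial v_{l'}/\partial v_l$ at the center is bounded, and vanishes unless $m$ divides $l'-l$. On the ball it changes by at most $\mathrm{poly}\cdot n^{-C_1}l'e^{l'/n}$, with $\mathrm{poly}$ independent of $C_1$. Multiply by $R^{l'-l}$ and sum. The part of $g$ above degree $\kappa n$ is then a function of $\gamma$ with Lipschitz constant

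$$
\mathrm{poly}\cdot(R^m+n^{-C_1})=o(1).
$$

At the center, $v_l=0$ unless $m$ divides $l$, so the same estimate gives $\|g\|_\infty=o(1)$. By (5), the noiseless output is $\Lambda\gamma$ plus an $o(1)$-Lipschitz function. Lemma 1 now allows us to use (8).

*Input law.* For $(1-\kappa)n<l\le n$, let $u_l$ be uniform on the disc of radius

$$
n^{-C_1-1}\min\{1,\eta R^{-l}\}\tag{10}
$$

about its central value, independently over $l$ and over the elements. Since $R^n\le\eta$, (4) gives $\|f\|_\infty\le\mathrm{poly}\cdot\eta$. Thus $B$ is within $\mathrm{poly}\cdot\eta$ of the polynomial $QB$, as required. Up to $O(n\log n)$, the entropy of one element is

$$
2\sum_{l\le\kappa n}l\log R+2\sum_{(1-\kappa)n<l\le n}\log\min\{1,\eta R^{-l}\}
=-2nL\,\frac{\kappa^2+(\sigma-1+\kappa)^2}{2\sigma}=-2nL\,c(\kappa).
$$

By (8), the gain $N(\kappa-\alpha c(\kappa))$ is achievable. Optimizing over $\kappa$ proves the lower bounds in Theorem 1 and in (6).

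### C. Data-Bearing Feed

Let $\alpha=1$, $n=2m$ and $\sigma^2=N/(2N-2)$. Every element uses the even indices as $\mathcal S$, so (9) reads $dv_l=(du_l+du_{l+m})/2$ for $l\le m$.

For element 1, let $u_1,\dots,u_n$ be independent and uniform on discs of radius $n^{-C_1-1}$ about their central values. Every other element shares $u_1,\dots,u_m$ with it. For $m<l\le n$, its $u_l$ differs from that of element 1 by an independent uniform variable of radius (10). Then $\|Q_i-Q_1\|_\infty\le\mathrm{poly}\cdot\eta$, so the feed $Q_0=Q_1$ is admissible, and

$$
X_i=z^m\exp(-f_1+g_i-\bar g_i).
$$

Use as coordinates the first $m$ coefficients $\gamma_{0,l}$ of $f_1$ and $\gamma_{i,l}$ of each $g_i$. At the center, higher coefficients again depend on these only across gaps divisible by $m$, so the preceding linearization applies. For each $l$, the linear part is equivalent to

$$
(\gamma_0,\gamma)\mapsto\big(\mathbf H(\gamma-\gamma_0\mathbf 1),\ \bar{\mathbf H}\gamma\big).
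$$

This is generically injective if $2r\ge N+1$. For the example required by Appendix A, let the second matrix read the first $\min\{r,N\}$ coordinates, and let the first read coordinate 1 and all remaining ones.

Computing the entropy as before, (8) gives the gain

$$
\frac{N+1}2-\frac{N+1}{8\sigma}-(N-1)\frac{(\sigma-1/2)^2}{2\sigma}
=N-\frac N{4\sigma}-\frac{(N-1)\sigma}2,
$$

which equals (7). ∎

## Appendix C: Reduction of the Converses to Covering Numbers

Let $\mathcal Z$ be the set of $(n+1)^8$-th roots of unity. For $\mu:\mathcal Z\to[0,\infty)$, let $\mathcal A(\mu)$ consist of the polynomials of degree at most $n$ with

$$
\|p\|<1/n,\qquad (|p|^2-\mu^2)^2<2\eta^2(|p|^2+\mu^2)+\eta^4\quad\text{on }\mathcal Z.
$$

The second condition follows from $\big||p|-\mu\big|\le\eta$ and implies $\big||p|-\mu\big|\le2\eta$. Let $\mathcal B$ consist of the tuples with $\|p_1\|<1/n$ and $p_i\in\mathcal A(|p_1|)$ for $i\ge2$.

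**Lemma 2.** Each of the following sets can be covered by $P^{n(d^*+o(1))}$ balls of radius $2\delta$:

1. $\mathbf H\mathcal A(\mu)^N$, with $d^*=D(N,r,\alpha)$, uniformly in $\mu$;
2. $\mathbf H\mathcal B$, with $d^*=1+D(N-1,r-1,\alpha)$, if $N\ge2$;
3. $\mathbf H\mathcal B$, with $d^*=N-\sqrt{N(N-1)/2}$, if $N\ge2$ and $\alpha=1$.

The proof is in Appendix E. We now deduce the converses.

Take $T_0=\lceil L^2\rceil$ and $w_\ell(t)=w(t-\ell T_0)$. Expand $w_\ell x_i/\sqrt P$ in a Fourier series on its support of length $T$. The tones in $[-1/\tau,1+1/\tau]$ form, after a frequency shift, a polynomial $p_i$ of degree at most $n\sim T_0$. Call the remainder $e_i$.

Split $x_i$ into its in-band and out-of-band parts. Apply the adjoint of (3) to the former, summing over the discarded tones. Apply (2) to the latter, noting that at most two windows overlap. Averaged over blocks, we obtain

$$
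\int|e_i|^2dt=O(T\eta^2),\qquad \|p_i\|^2=O(1).\tag{11}
$$

In each block, rotate $\mathcal Z$ so that the mean of $\sum_i|e_i|^2$ over grid points and codewords is at most its mean over time and codewords. By Markov's inequality, all but a fraction $O(1/L)$ of the block–codeword pairs are *good*, meaning that $\|p_i\|\le\mathrm{poly}$ and $|e_i|\le\mathrm{poly}\cdot\eta$ on $\mathcal Z$ for all $i$.

All the functions $w_\ell x_i$ have modulus $w_\ell|s|$. After division by a fixed $\mathrm{poly}$ factor, a good tuple therefore lies in $\mathcal B$. With a data-free feed it lies in $\mathcal A(\mu)^N$, where $\mu$ depends only on the block.

Noise on disjoint intervals is independent. The information about a uniform message is therefore at most the sum of the informations from the flat parts of the blocks. Bound each term by letting the receiver observe $\mathbf Hw_\ell\mathbf x$ in noise on the whole support.

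The discarded tones contribute at most their received energy, which averages $O(PT\eta^2)=O(n)$. For the retained tones, reveal whether the pair is good and, if so, its covering ball. This costs at most $n(d^*+o(1))\log P$. Given a ball, the residual signal has size $\mathrm{poly}$ in noise units and contributes $O(n\log n)$. By (11), the Gaussian capacity bound and Jensen's inequality, the bad pairs contribute on average $O(L^{-1}n\log P)=O(n)$. Fano's inequality gives the upper bound $d^*$ in each case. ∎

## Appendix D: Inequalities for Cauchy Determinants

Let $p=c_0+\dots+c_nz^n$ have zeros $b_1,\dots,b_n$, and put $b_{n+\nu}=1/\bar b_\nu$. Call $p$ *regular* if $|p|\le1$ on the unit circle, $|c_0|,|c_n|\ge\eta^2$, and these $2n$ points have mutual distances at least $e^{-n^3}$. Jensen's formula gives

$$
\prod_{\nu=1}^{2n}(1+|b_\nu|)\le4^n\eta^{-4}\lesssim1.\tag{12}
$$

We consider at most $N$ polynomials at a time. Let $Z$ consist of the grid points at distance at least $n^{-4}$ from all their points $b_\nu$. Choose a regular $(n+1)$-gon $Z_0\subset\mathcal Z$ at distance at least $n^{-3}$ from them. It exists because each $b_\nu$ excludes a fraction $O(n^{-2})$ of the polygons.

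Put $\epsilon_\nu=1$ for $\nu\le n$ and $\epsilon_\nu=-1$ otherwise. For $z\in Z$ and $\psi\in\mathbb C^{2n}$, define the amplitude and phase rows

$$
A_z\psi=|p(z)|\sum_\nu\frac{\psi_\nu}{z-b_\nu},\qquad
\Phi_z\psi=|p(z)|\sum_\nu\frac{\epsilon_\nu\psi_\nu}{z-b_\nu},
$$

and the Hermitian forms

$$
\mathcal K(\psi)=\sum_\nu|\psi_\nu|^2+\sum_{\nu<\nu'}\frac{|\psi_\nu-\psi_{\nu'}|^2}{|b_\nu-b_{\nu'}|^2},\qquad
\mathcal G=\mathcal K+\eta^{-2}\sum_{z\in Z}|A_z|^2.
$$

By Cauchy's formula, the minor of either $A$ or $\Phi$ with rows $Z'$ and columns $I$ has modulus

$$
W(Z',I)=\prod_{z\in Z'}|p(z)|\cdot\frac{|\Delta(Z')\,\Delta(b_\nu:\nu\in I)|}{\prod_{z\in Z',\,\nu\in I}|z-b_\nu|}.\tag{13}
$$

A *forest over* $I$ assigns to each index outside $I$ a parent, either another index or the *ground*, without cycles. An edge between $\nu$ and $\nu'$ has weight $1/|b_\nu-b_{\nu'}|$, and an edge to the ground has weight one. Let $\mathrm{wt}(\mathcal F)$ be the product of the weights. The rows defining $\mathcal K$ form a weighted incidence matrix. The moduli of its nonzero minors on the columns outside $I$ are exactly these forest weights.

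**Lemma 3.** Let $p$ be regular, $Z'\subset Z$ and $|Z'|=|I|=k$. For every forest $\mathcal F$ over $I$,

$$
\eta^{-k}W(Z',I)\,\mathrm{wt}(\mathcal F)\lesssim\sqrt{\det\mathcal G}.
$$

If $k=0$, then $\mathcal G$ may be replaced by $\mathcal K$.

*Proof.* Let $V$ consist of the rows $A_z$, $z\in Z'$. Then

$$
\det\mathcal G\ge\eta^{-2k}\det\mathcal K\,\det(V\mathcal K^{-1}V^*).\tag{14}
$$

Put $\chi(b)=\prod_{z\in Z'}(b-z)$. For a function $F$, let $\|F\|_*$ be the norm of $\psi\mapsto\sum F(b_\nu)\psi_\nu$ dual to $\mathcal K$. Passing from the functions $1/(z-b)$ to the functions $b^l/\chi(b)$ and orthogonalizing gives

$$
\sqrt{\det(V\mathcal K^{-1}V^*)}=|\Delta(Z')|\prod_{z\in Z'}|p(z)|\prod_{l=0}^{k-1}\|q_l/\chi\|_*,\tag{15}
$$

where $q_l$ is monic of degree $l$.

Consider any set $I'$ of $l+1$ indices. For $\nu\in I'$, let $d_\nu$ be the smaller of one and the distance from $b_\nu$ to the other points of $I'$. We claim that some $\nu\in I'$ satisfies

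$$
\|q_l/\chi\|_*\ge\frac{d_\nu}{\mathrm{poly}\cdot|\chi(b_\nu)|}\prod_{\nu'\in I'\setminus\{\nu\}}|b_\nu-b_{\nu'}|.\tag{16}
$$

Call $\nu$ *clear* if $q_l$ has no zero within $d_\nu/(4n)$ of $b_\nu$. These discs are disjoint, so at least one index is clear. Divide $q_l$ by one linear factor from the disc of each index that is not clear. The quotient is monic, of degree one less than the number of clear indices.

By Lagrange interpolation, at some clear $b_\nu$ the modulus of the quotient is at least $1/(2n)$ times the product of the distances to the other clear points. Each removed factor has modulus at least $(1-1/(4n))|b_\nu-b_{\nu'}|$ there. Hence

$$
|q_l(b_\nu)|\ge\frac1{4n}\prod_{\nu'\in I'\setminus\{\nu\}}|b_\nu-b_{\nu'}|.
$$

On the disc of radius $\varrho=d_\nu n^{-6}$ about $b_\nu$, the logarithmic derivative of $q_l/\chi$ is at most $16n^2/d_\nu+4n^5$. The function thus varies by a factor $1+O(1/n)$. Test it against $\psi_{\nu'}=(1-|b_{\nu'}-b_\nu|/\varrho)_+$, for all $2n$ indices. The pairing has modulus at least $|q_l(b_\nu)/\chi(b_\nu)|/2$, and $\mathcal K(\psi)\le2n+2n^2/\varrho^2$. This proves (16).

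Start with $I'=I$ and apply (16) for $l=k-1,\dots,0$, each time removing the chosen index. Attach that index to its nearest remaining neighbor, or to the ground if $d_\nu=1$. Then (15) is $\gtrsim W(Z',I)\prod d_\nu$. The new edges and $\mathcal F$ form a forest over the empty set, so Cauchy–Binet gives $\sqrt{\det\mathcal K}\ge\mathrm{wt}(\mathcal F)/\prod d_\nu$. Substitute both bounds in (14). ∎

**Lemma 4.** Let $p$ be regular, $Z_1\subset Z_0$ and $Z_2\subset Z$. Let $I_1,I_2$ be disjoint, with $|I_t|=|Z_t|=k_t$. There is $\Theta\ge0$, depending only on these data, such that for all $\theta_1,\theta_2\in[0,1]$ and every forest $\mathcal F$ over $I_1\cup I_2$,

$$
W(Z_1,I_1)\,W(Z_2,I_2)\,\mathrm{wt}(\mathcal F)\lesssim\eta^{\theta_1k_1+\theta_2k_2}\,e^{(\theta_1^2+\theta_2^2-1)\Theta}\sqrt{\det\mathcal G}.\tag{17}
$$

If $\theta_1=\theta_2=0$, then $\mathcal G$ may be replaced by $\mathcal K$.

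*Proof.* Some rotation by at most $n^2$ grid steps makes $Z_1$ disjoint from $Z_2$. It keeps $Z_1$ in $Z$. It changes each of the $O(n^2)$ linear factors of (13), including those of $p(z)$, by a factor $1+O(n^{-3})$. We may therefore assume that $Z_1\cap Z_2=\emptyset$.

*Energy.* Consider the configuration formed by $Z_1$, $Z_2$ and the points $b_\nu$, $\nu\in I_1\cup I_2$. For each of its points $a$, let $e^{-\lambda_a}$ be half the smaller of $n^{-8}$ and its nearest-neighbor distance. For real charges $q_a$ of total zero, put

$$
\mathcal E(q)=\sum_aq_a^2\lambda_a-\sum_{a\ne a'}q_aq_{a'}\log|a-a'|.
$$

This is the logarithmic energy of the charges spread uniformly over nonoverlapping circles of radii $e^{-\lambda_a}$. It is nonnegative, as is the energy of any compactly supported signed measure of total mass zero [13], [16, Lemma I.1.8].

Let $q^t$ be $+1$ on the points of $I_t$, $-1$ on $Z_t$, and zero elsewhere. Define $\Theta=(\mathcal E(q^1)+\mathcal E(q^2))/2$. Since $\mathcal E(\theta_2q^1-\theta_1q^2)\ge0$,

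$$
\tfrac12\mathcal E(\theta_1q^1+\theta_2q^2)\le(\theta_1^2+\theta_2^2)\Theta.\tag{18}
$$

From now on we omit additive errors $O(n\log n)$. These include the sum of $\lambda_a$ over the grid points of the configuration. Put $U=\sum_{z\in Z_1\cup Z_2}\log|p(z)|$, and let sums over $\nu$ run over $I_1\cup I_2$. By (13),

$$
\log\big(W(Z_1,I_1)W(Z_2,I_2)\big)=U+\tfrac12\sum_\nu\lambda_\nu-\Theta.\tag{19}
$$

*A random minor.* Match $Z_t$ with $I_t$ arbitrarily, and retain each matched pair independently with probability $\theta_t$. Let $Z'$ and $I$ be the retained rows and columns, and let $\pi_\nu$ be the retention probability of $\nu$. By (12), the terms of (13) that join matched points contribute only an omitted error. All other pairs of points are retained independently. Using $|p|\le1$ and (18),

$$
\mathbb E\log W(Z',I)\ge U+\tfrac12\sum_\nu\pi_\nu^2\lambda_\nu-(\theta_1^2+\theta_2^2)\Theta.\tag{20}
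$$

*A random forest.* Attach each discarded index to its nearest neighbor in $I_1\cup I_2$ if the distance is less than $n^{-8}$, and otherwise to the ground. Break ties by a fixed ordering of the unordered pairs. The only cycles are then pairs of mutual nearest neighbors, which have equal values of $\lambda$. If both ends of such a pair are discarded, redirect one to the ground. Together with $\mathcal F$, this gives a forest $\mathcal F'$ over $I$.

Both ends of a pair are discarded with probability at most $\frac12(1-\pi_\nu)^2+\frac12(1-\pi_{\nu'})^2$. Therefore

$$
\mathbb E\log\frac{\mathrm{wt}(\mathcal F')}{\mathrm{wt}(\mathcal F)}\ge\sum_\nu\Big(1-\pi_\nu-\tfrac12(1-\pi_\nu)^2\Big)\lambda_\nu=\tfrac12\sum_\nu(1-\pi_\nu^2)\lambda_\nu.\tag{21}
$$

Apply Lemma 3 to $(Z',I,\mathcal F')$, take logarithms and average. The terms in $\lambda_\nu$ from (20) and (21) add up to exactly those in (19). Since $\mathbb E|I|=\theta_1k_1+\theta_2k_2$, we obtain (17). ∎

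**Lemma 5.** Let $p$ be regular, and let $\Phi$ consist of $k$ distinct phase rows at points of $Z_0$. Then

$$
\sqrt{\det(\Phi\mathcal G^{-1}\Phi^*)}\lesssim\eta^{2n\,c(k/2n)}.
$$

*Proof.* Assume $k>0$. By Cauchy–Binet, $\det\mathcal G\cdot\det(\Phi\mathcal G^{-1}\Phi^*)$ is the sum of the squared moduli of the determinants obtained by completing $\Phi$ with $2n-k$ of the rows defining $\mathcal G$. Expand each determinant along its phase rows, its $k_2$ amplitude rows and its incidence rows. There are $n^{O(n)}$ terms in all. Each nonzero term has modulus

$$
\eta^{-k_2}W(Z_1,I_1)\,W(Z_2,I_2)\,\mathrm{wt}(\mathcal F).
$$

Apply Lemma 4 with $(\theta_1,\theta_2)=(k,k_2)/\sqrt{k^2+k_2^2}$. The term is $\lesssim\eta^{\sqrt{k^2+k_2^2}-k_2}\sqrt{\det\mathcal G}$. The exponent decreases with $k_2\le2n-k$, so it is at least $2n\,c(k/2n)$. ∎

## Appendix E: Proof of Lemma 2

### A. A Random Shift Gives Regularity

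Let $v$ be a random polynomial whose $2n+2$ real coordinates are independent and uniform on $[-\varepsilon,\varepsilon]$, where $\varepsilon=\eta/(2n)$. Then $|v|\le\eta$ on the circle. We show that $p+v$ is regular with probability $1-o(1)$, uniformly over $\|p\|\le2/n$.

The conditions on the modulus and on $c_0,c_n$ are immediate. Let $\mathcal D(p)$ be the discriminant of $p(z)\,z^n\overline{p(1/\bar z)}$. It is a nonzero polynomial in the real coordinates, of degree at most $8n$, with Gaussian-integer coefficients.

If $t$ is uniform on $[-\varepsilon,\varepsilon]$, then $\mathbb E\log|t-a|\ge\log\varepsilon-1$ for every $a\in\mathbb C$. Factoring in one variable at a time gives $\mathbb E\log|\mathcal D(p+v)|\ge-O(nL)$. Hadamard's inequality gives $\log|\mathcal D|\le O(n\log n)$. By Markov's inequality, $|\mathcal D(p+v)|\ge e^{-n^2}$ with probability $1-o(1)$. Finally,

$$
|\mathcal D|=|c_0c_n|^{4n-2}\prod_{\nu<\nu'}|b_\nu-b_{\nu'}|^2,\qquad |b_\nu|\le\eta^{-2}.
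$$

Every distance is therefore at least $e^{-O(n^2L)}\ge e^{-n^3}$.

### B. An Integration Bound

Consider a set of tuples of regular polynomials, possibly with $O(n)$ extra real variables. The following differentials and their conjugates are called *admissible*:

1. $db_\nu$ and $d(b_\nu-b_{\nu'})/|b_\nu-b_{\nu'}|$, for each polynomial;
2. $dc_0/(\eta c_0)$ and $dc_n/(\eta c_n)$, for each polynomial;
3. $du/\varrho$, where $u$ is a real coordinate, $|p_i(z)|$ or $|p_i(z)|-|p_1(z)|$ with $z\in Z$, and $u$ ranges over an interval of length $O(\varrho)$ on the set.

**Lemma 6.** Let $\Sigma'$ be a measurable set of regular points on a $k$-dimensional manifold cut out transversally by equations of degree at most $\mathrm{poly}$. Let $\Gamma$ be a sum of $\mathrm{poly}$ many squared moduli of rows, each a bounded combination of $O(1)$ admissible differentials. Then the $k$-volume $\int_{\Sigma'}\sqrt{\det\Gamma}$, with $\Gamma$ restricted to the tangent spaces, is $\lesssim1$.

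*Proof.* Lift to ordered zeros, which together with the leading coefficients are local coordinates. By Cauchy–Binet, it suffices to bound $n^{O(n)}$ integrals of weighted forms $|du_1\wedge\dots\wedge du_k|$. Each $u_l$ is the real or imaginary part of one of the functions listed above.

Where this form is nonzero, a point with prescribed $u_1,\dots,u_k$ is a nonsingular solution of $O(n)$ polynomial equations of degree at most $\mathrm{poly}$. Here we clear denominators and add the moduli that occur as auxiliary unknowns. Bézout's theorem allows $n^{O(n)}$ such points. By the area formula, it remains to integrate each weight over the range of its own variable.

Type 3 gives $O(1)$. Type 2 gives $O(\eta^{-3})$, and occurs at most $4N$ times in a nonzero form. A difference of zeros has weight at most $1/\max\{|u_l|,e^{-n^3}\}$ and range $O(\eta^{-2})$, which gives $\mathrm{poly}$. For $db_\nu$, bound the weight one by $(1+|b_\nu|)/(1+|u_l|)$. The integral of $1/(1+|u_l|)$ is $O(L)$, and the product of the numerators is $\lesssim1$ by (12). ∎

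On the circle, $p(z)=c_n\prod_{\nu\le n}(z-b_\nu)$ and $\overline{p(z)}=\bar c_0z^{-n}\prod_{\nu>n}(z-b_\nu)$. Put $\psi=db$. Modulo bounded multiples of $dc_n/c_n$ and $d\bar c_0/\bar c_0$, we have at $z\in Z$

$$
d|p|=-\tfrac12A_z,\qquad dp=-\frac p{2|p|}(A_z+\Phi_z),\qquad d\bar p=-\frac{\bar p}{2|p|}(A_z-\Phi_z).\tag{22}
$$

Thus $\mathcal G$ is allowed in Lemma 6 whenever $|p|$ is within $O(\eta)$ of a fixed function on $\mathcal Z$.

### C. Parts 1 and 2

Let $\Omega$ be the product of $\mathcal A(\mu)^N$, or of $\mathcal B$, with the ball $\{\mathbf e\in\mathbb C^{r(n+1)}:\|\mathbf e\|<\delta\}$. Put $F(\mathbf p,\mathbf e)=\mathbf H\mathbf p+\mathbf e$ and $k=2r(n+1)$. By packing, the required covering number is $\lesssim\delta^{-k}\operatorname{vol}F(\Omega)$.

*A section.* The set $\Omega$ is bounded and is defined by $\mathrm{poly}$ many inequalities $\chi_l>0$ of degree at most four. By Sard's theorem, the gradient of $\sum\log\chi_l$ along $\ker F$ has a regular value $u$. Its level set $\Sigma\subset\Omega$ is a $k$-manifold of the kind allowed in Lemma 6. On every nonempty fiber of $F$, the function $\sum\log\chi_l-\langle u,\cdot\rangle$ attains a maximum, which lies in $\Sigma$. Hence $F(\Sigma)=F(\Omega)$.

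Shift each polynomial as in Part A of this appendix. By Fubini's theorem, some translate of $\Sigma$ has a regular part $\Sigma'$ with $\operatorname{vol}F(\Sigma')\ge\frac12\operatorname{vol}F(\Omega)$. The modulus tolerances remain $O(\eta)$. For any positive definite $\Gamma$ allowed in Lemma 6, the area formula gives

$$
\operatorname{vol}F(\Omega)\lesssim\sup_{\Sigma'}S_k(\Gamma).\tag{23}
$$

Here $S_t(\Gamma)$ is the product of the $t$ largest singular values of $dF$ on the complexified ambient space with the metric $\Gamma$.

*Part 1.* Let $\mathcal K_i$ and $\mathcal G_i$ be the forms of $p_i$, and let $\mathcal C_i=|dc_n/(\eta c_n)|^2+|d\bar c_0/(\eta\bar c_0)|^2$ for that polynomial. Take

$$
\Gamma=\sum_i(\mathcal G_i+\mathcal C_i)+\delta^{-2}\|d\mathbf e\|^2.
$$

The values of $F$ and $\bar F$ on $Z_0$ are orthonormal coordinates up to a common $\mathrm{poly}$ factor. By (22), the differential of each is a bounded combination of $O(1)$ phase rows, plus a row of dual norm at most $\mathrm{poly}\cdot\delta$.

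Expand an exterior product of $t$ such differentials. A nonzero term has $k_i\le n+1$ phase rows from element $i$. Hadamard's inequality and Lemma 5 give

$$
S_t(\Gamma)\lesssim\delta^t\max_{k_i\le n+1,\ \sum k_i\le t}\ \prod_i\delta^{-k_i}\eta^{2n\,c(k_i/2n)}.\tag{24}
$$

With $\kappa_i=k_i/(2n)$, the product equals $P^{n\sum_i(\kappa_i-\alpha c(\kappa_i))}$. Take $t=k$. Concavity bounds the sum in the exponent by $D(N,r,\alpha)+o(1)$, and (23) proves part 1.

*Part 2.* Take

$$
\Gamma=\sum_{i\ge2}\Big(\mathcal K_i+\mathcal C_i+\eta^{-2}\sum_{z\in Z}\big|d|p_i(z)|-d|p_1(z)|\big|^2\Big)+\sum_i\|dp_i\|^2+\delta^{-2}\|d\mathbf e\|^2.
$$

Every singular value of $dF$ is now $O(1)$. The form $\Gamma_+=\Gamma+\eta^{-2}\|dp_1\|^2$ differs from $\Gamma$ by rank $2n+2$. Interlacing gives

$$
S_k(\Gamma)\lesssim S_{k-2n-2}(\Gamma_+).
$$

By (22), $\Gamma_+$ dominates $\sum_{i\ge2}\mathcal G_i$ up to a $\mathrm{poly}$ factor. It also gives $dp_1(z)$ and its conjugate dual norm at most $\mathrm{poly}\cdot\delta$. Hence (24) holds for $\Gamma_+$, with $i\ge2$ only. Taking $t=2(r-1)(n+1)$, the covering number is at most

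$$
\delta^{-2n-2}P^{n(D(N-1,r-1,\alpha)+o(1))}.
$$

This proves part 2.

### D. Part 3

Now $\delta=\eta$. Enlarge $\mathcal B$ by a ball of radius $\eta/n$, and shift it so that regular tuples make up at least half its volume. Call this regular part $\mathcal B'$. Its tuples satisfy $\big||p_i|-|p_{i'}|\big|=O(\eta)$ on $\mathcal Z$. By packing, it suffices to prove

$$
\operatorname{vol}\mathcal B'\lesssim\eta^{2n\sqrt{N(N-1)/2}}.\tag{25}
$$

Define $Z$ and $Z_0$ separately for each polynomial. Let $I_1$ index its zeros and $I_2$ their reflections, and let $Z_1=Z_2$ consist of $n$ points of $Z_0$. From (13),

$$
W(Z_1,I_1)=|c_n|^n\,|\Delta(Z_1)\Delta(b_1,\dots,b_n)|,\qquad W(Z_2,I_2)=|c_0/c_n|\,W(Z_1,I_1).
$$

For fixed $c_n$, the real Jacobian from zeros to coefficients is $|c_n|^{2n}|\Delta(b_1,\dots,b_n)|^2$. Lebesgue measure on this slice is therefore

$$
\lesssim W(Z_1,I_1)\,W(Z_2,I_2)\,|db_1\wedge\dots\wedge db_{2n}|.
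$$

Let $\Theta_i$ be the number that Lemma 4 assigns to $p_i$, making all finite choices by a fixed rule. Split $\mathcal B'$ according to which $\Theta_i$ is largest. The $N$ pieces are treated alike, so suppose that it is $\Theta_1$.

Apply Lemma 4 to $p_1$ with $\theta_1=\theta_2=0$. Apply it to every other polynomial with $\theta_1=\theta_2=\sigma=\sqrt{N/(2N-2)}\le1$. Since $2\sigma^2-1=1/(N-1)$, the joint density is

$$
\lesssim\eta^{2n\sigma(N-1)}\exp\Big(-\Theta_1+\frac1{N-1}\sum_{i\ge2}\Theta_i\Big)\sqrt{\det\mathcal K_1}\prod_{i\ge2}\sqrt{\det\mathcal G_i}.
$$

The exponential is at most one. With $p_1$ fixed, Lemma 6 bounds the integral over each other polynomial by $e^{O(n\log n)}$. It then gives the same bound for the integral over $p_1$. The leading coefficients range over a bounded set. Since $\sigma(N-1)=\sqrt{N(N-1)/2}$, this proves (25). ∎
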